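# SPLIT GIBBS SAMPLING FOR EVERY PRIOR WITH $d^{1/3}$ DENOISER CALLS PER SWEEP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion split-Gibbs sampler can spend its denoiser calls on accurate prior-conditional draws or on cheaper local updates. For a general prior in dimension $d$, the best accurate reverse solve takes about $\sqrt d$ calls. We show that local updates give a smaller cost per sweep, with no assumption on the prior. For any linear-Gaussian inverse problem, our sampler makes $\widetilde O(nd^{1/3})$ forward calls and one conditional draw. It decorrelates every bounded observable at least as well as a geometric number of exact sweeps with mean $n$. This comparison and posterior invariance hold to error $\varepsilon$ at a cost polylogarithmic in $1/\varepsilon$. Inverse-polynomial mean-square denoiser error is allowed, and an intrinsic dimension can replace $d$. When the exact chain has spectral gap $\lambda$, the cost of sampling from a warm start falls from $\widetilde O(\sqrt d/\lambda)$ to $\widetilde O(d^{1/3}/\lambda+\sqrt d)$. The proof draws the noise level at random, which lets martingale estimates replace curvature assumptions.

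## 1 INTRODUCTION

Split-Gibbs methods sample a posterior by alternating an observation update with a denoising conditional of the prior (Coeurdoux et al., 2024; Wu et al., 2024; Xu & Chi, 2024). The second step is expensive, and its worst-case cost is now known. A reverse solve for an arbitrary distribution can be done with $\widetilde O(\sqrt d)$ calls (Chen et al., 2026c; Wang & Zhang, 2026). That many are necessary when scores have inverse-polynomial error (Xun & Price, 2026). The best general bound for $n$ sweeps is therefore $\widetilde O(n\sqrt d)$, and a better general-purpose reverse solver cannot lower it in that model.

Anonymous (2026) proposes to skip the solve. Their sweep uses a *local response*, the difference of two nearby denoiser outputs, and a descent to the clean signal is run only at the end. Their experiments often favor this allocation of calls. Their stationary guarantee, however, covers Gaussian priors, permits a bias, and does not address mixing. This leaves open whether cheap sweeps can keep both the target and the mixing rate of the exact chain.

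We prove that they can, for every prior. Our sweep costs $\widetilde O(d^{1/3})$ calls, and a constant number of them does the work of one exact sweep (Theorem 1). It uses the local response to change the direction of a moving particle, following the proximal bouncy particle sampler of Chen et al. (2026b). That sampler was analyzed for smooth, strongly log-concave targets.

Two difficulties arise without those assumptions. First, mixing proofs for kinetic samplers use a lower curvature bound, whereas a smoothed prior can have arbitrarily negative curvature. We show that the curvature terms in the proof are bounded on average over a narrow band of noise levels. Second, the response can have spikes too narrow to find within the budget. We show that convexity controls their net effect on the density, and we estimate that effect using only a second moment.

## 2 BACKGROUND

Let $p$ be any Borel probability law on $\mathbb R^d$, and observe $y=Ax+\epsilon$ with $x\sim p$ and $\epsilon\sim\mathcal N(0,\sigma_y^2I)$. Fix $y$ and let $\mu$ be the posterior. Fix a coupling $0<\eta\le0.95\,\sigma_y/\|A\|$, and choose units so that $\eta=1$. We index noise levels by variance. The Bayes mean at level $s$ is $m_s$, and the available denoiser is $D_s$. We write $|\cdot|$ for Euclidean or Frobenius norms, $\|\cdot\|$ for $L^2$ norms of functions, and $\gamma=\mathcal N(0,I)$.

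**The exact chain.** We use the covariance compensation of Wang et al. (2026, Appendix A.5) at all levels at once. Let $u_s-x$ be an independent standard Brownian motion on $[0,1.06]$, and reweight the joint law by $\mathcal N(y;Au_{1.06},\sigma_y^2I-1.06AA^\top)$. Expectations refer to this reweighted law, and $\mu_s$ is the law of $u_s$.

The process is Markov, $u_0=x\sim\mu$, and its backward conditionals are those of the prior. With $F_s=I-s\sigma_y^{-2}A^\top A$, completing the square gives the observation update

$$u_t\mid u_s\sim\mathcal N\big(F_s^{-1}[F_tu_s+(t-s)\sigma_y^{-2}A^\top y],\ (t-s)F_tF_s^{-1}\big),\qquad s<t.\tag{1}$$

These matrices commute, and $I/25\preceq F_t\preceq F_s\preceq I$.

An exact sweep $P$ draws $u_1\mid x$ and then $x'\mid u_1$. It is a preconditioned proximal sampler (Lee et al., 2021), and $0\preceq P\preceq I$ on $L^2(\mu)$. Running a geometric number of sweeps, supported on $\{0,1,\dots\}$ with mean $n$, gives the kernel

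$$P_{[n]}=(I+n(I-P))^{-1}.$$

**Effective dimension.** The sampler takes as input any $k\ge1$ such that

$$\mathbb E\exp\big(|x-m_s(u_s)|^2/k\big)\le2\qquad(1\le s\le1.06).\tag{2}$$

The choice $k=500d$ is always valid. If $e^{k_0}$ balls of radius $\sqrt{k_0}$ cover the support of $p$, with $k_0\ge1$, then $k=O(k_0)$ is valid (Appendix A.1).

**Related guarantees.** Xun et al. (2025) give polynomial-time posterior sampling for log-concave priors. For smooth, strongly log-concave targets, Chen et al. (2026b) obtain dimension dependence $d^{1/4}$ from a warm start. Subpolynomial dependence is possible under Lipschitz-gradient assumptions (OpenAI, 2026; Guo et al., 2026). These results do not give our bound, because even a high-probability bound on the denoiser Jacobian can be linear in $d$ (Wang & Zhang, 2026).

**Inherited ideas.** Chen et al. (2026b) introduced the combination of a reflected auxiliary variable, occasional resampling, and a half turn of the Boomerang process (Bierkens et al., 2020). Poisson acceptance tests come from exact simulation (Beskos & Roberts, 2005). Chen et al. (2026a) and Lam et al. (2026) build such tests from scores when bounded estimators are available.

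Telescoping posterior variance across noise levels is standard (Eldan, 2020; Benton et al., 2024), and Klartag & Putterman (2023) follow Dirichlet forms along the heat flow. Our mixing argument draws on divergence-equation methods (Albritton et al., 2024; Lu & Wang, 2022) and on the nonreversible comparisons of Andrieu & Livingstone (2021).

## 3 METHOD

Given $n\ge1$ and $0<\varepsilon<1$, set

$$L=\lceil C_0\log(2ndk/\varepsilon)\rceil,\qquad h=k^{-1/3}L^{-2},$$

where $C_0$ is a large absolute constant. Let $B_*$ be the largest power of two not exceeding $1/h$. We assume that $D$ is measurable and

$$\mathbb E|D_s(u_s)-m_s(u_s)|^2\le e^{-25L}\qquad(1\le s\le1.06).\tag{3}$$

Averaged over measurements from the model, the left side is the usual excess denoising loss.

### 3.1 A LOCAL CONDITIONAL AT A RANDOM LEVEL

Draw $s$ uniformly from $[1,1.05]$, and put $t=s+h^2$ and $\ell=h\sqrt{s/t}$. The sweeps act on a state $u$ at level $s$ and an *anchor* $a$ at level $t$. For a given anchor, define a center, a local coordinate, and the response:

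$$c=\frac{sa+h^2D_t(a)}t,\qquad \xi=\frac{u-c}\ell,\qquad G(\xi)=\frac\ell s\big[D_s(c+\ell\xi)-D_t(a)\big].\tag{4}$$

### 3.2 STEERING WITH THE LOCAL RESPONSE

The *prior update* fixes $a$ and moves $\xi$ as follows. Write $v_-=\max(-v,0)$.

1. Draw a threshold $B\in\{1,2,4,\dots,B_*\}$ with $\mathbb P(B\ge2^j)=2^{-j}$ for $2^j\le B_*$. Draw a velocity $\zeta\sim\gamma$ and a Poisson process of rate $BL$ on $[0,\pi]$.
2. Follow the rotation $\dot\xi=\zeta$, $\dot\zeta=-\xi$. Let $\kappa=\operatorname{clip}(\zeta\cdot G,-BL,BL)$. At each Poisson point, with probability $\kappa_-/(BL)$, *bounce* by reflecting $\zeta$ across $G^\perp$.
3. If $B<B_*$, cut $[0,\pi]$ at a grid of $4BL$ equal cells and at the bounce times. Call the pieces *arcs*. Reject if $|G|>B$ at an end of an arc, or if an arc fails the test below.

Checks are made in time order. The update returns $\xi_0$ at the first rejection and $\xi_\pi$ if there is none. An accepted update without bounces maps $\xi$ to $-\xi$.

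### 3.3 CORRECTING FOR THE CLIPPED SLOPE

The test on an arc $I$ estimates the integral of $\zeta\cdot G-\kappa$ by particle splitting. A particle is a subinterval with a weight $v$. Start from $(I,1)$, and apply these steps to every particle for $J=10L$ generations.

1. Let $H$ be the largest value of $|G|$ at its ends and midpoint.
2. Replace it by $2^i$ copies of weight $2^{-i}v$, using the least $i\ge0$ with $2^{-i}vH^2\le B^2$.
3. Move each copy independently to a uniformly chosen half of its interval.

Summing over the final particles, set

$$\widehat X=|I|\sum v\,(\zeta\cdot G-\kappa)(\text{left end}).$$

The test makes a Poisson$(L^2)$ number of independent trials. Each computes its own $\widehat X$ and causes failure with probability $\min(1,\widehat X_-/L^2)$. The test also fails immediately if it meets $H>e^{L/2}$, so a trial never holds more than $2e^L$ particles.

### 3.4 OBSERVATION UPDATES, SWEEPS, AND READOUT

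A *sweep* draws $a\mid u$ by Equation (1) and then makes one of two moves with equal probability.

**Reflected run.** Apply the prior update and stop with probability $h$. Otherwise replace $a$ by $2\,\mathbb E[u_t\mid u_s=u]-a$ and repeat.

**Short descent.** Divide $[s,t]$ into $\lceil k^{1/3}\rceil$ equal pieces and traverse them downward from $a$. On each piece, use Equation (4) for its two levels, start at $\xi=0$, and make $L^2$ quarter turns. A quarter turn draws a fresh velocity and runs the dynamics of Section 3.2 on $[0,\pi/2]$, with $BL$ replaced by $1$ and no checks.

A *round* starts from a clean state $x$. It draws $s$ and $u_s\mid x$, then runs a geometric number of sweeps with mean $N=C_1n$, where $C_1$ is the constant in Proposition 2. It finishes with one draw from the prior conditional $x'\mid u_s$, called the *readout*.

## 4 WHAT THE RESPONSE POWER CONTROLS

Define the response power $q(a)=\mathbb E[|G|^2\mid a]$. Its mean, averaged over $s$, is $O(h^4k)$ for every prior. Up to logarithms, it also bounds the rejection probability. A reflected run has about $1/h$ updates, so it keeps its momentum when $h^3k$ is small. This is the source of the exponent $1/3$. Appendix A contains all proofs.

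**Proposition 1 (Accuracy and cost).** *Fix $s$. There is a kernel $Q$ that fixes $a$ and is reversible for the law of $(u_s,u_t)$, with the following properties. Started from that law, the prior update can be coupled with $Q$, and the short descent with an exact draw of $u_s\mid u_t$, each with failure probability at most $e^{-4L}$. Their expected numbers of calls are $O(L^5(1+\mathbb Eq))$ and $O(k^{1/3}L^2)$, respectively.*

Let $K_s$ be the sweep that uses $Q$ and this exact draw. Its Dirichlet form on $L^2(\mu_s)$ is $\mathcal E_s(g)=\langle g,(I-K_s)g\rangle$.

**Proposition 2 (Comparison without curvature).** *Let $g_0$ be bounded, $f^\circ=(I-P)g_0$, and $R=\langle g_0,(I-P)g_0\rangle$. There are numbers $R_s$, with average over $s$ at most $C_1R$, such that for almost every $s$ and every bounded $g$,*

$$\mathbb E[f^\circ(x)g(u_s)]\le\sqrt{R_s}\,\Big(\sqrt{\mathcal E_s(g)}+e^{-L}\|g\|_\infty\Big).\tag{5}$$

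*The constant $C_1$ is absolute.*

**Theorem 1 (Cheap sweeps for every prior).** *Let the prior and measurement be arbitrary, and let $k$ and $D$ satisfy Equations (2) and (3). There is a $\mu$-reversible, positive semidefinite Markov kernel $\mathcal K$ such that every bounded $f$ satisfies*

$$\langle f,\mathcal Kf\rangle\le\langle f,P_{[n]}f\rangle+\varepsilon\|f\|_\infty^2.\tag{6}$$

*If the input law is at most $M\mu$, with $1\le M\le1/\varepsilon$, one round can be coupled with a transition of $\mathcal K$ with failure probability at most $e^{-3L}\le\varepsilon$. Besides one readout, its expected number of denoiser calls is*

$$O\big(n(k^{1/3}L^7+M)\big).$$

Equation (6) compares stationary autocovariances and needs no spectral gap. When there is a gap, it gives a complete sampling bound.

**Corollary 1 (Total budget).** *Suppose that $P$ has spectral gap at least $\lambda$, that the Bayes denoiser is available at all levels, and that the initial law is at most $M\mu$. For $\delta,\varepsilon\in(0,1)$, one can sample within total variation $\varepsilon$ of $\mu*\mathcal N(0,\delta I)$ using*

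$$\widetilde O\Big(\frac{k^{1/3}+M}{\lambda}+\sqrt d\Big)$$

*expected calls, including readouts. The hidden factor is polylogarithmic in $dkM/(\lambda\delta\varepsilon)$.*

## 5 DISCUSSION

Exact split-Gibbs mixing does not require an accurate conditional draw at every sweep. For $n\le d^{1/6}$, a whole round fits within the worst-case budget of a single reverse solve, up to logarithms. For larger $n$, the general bound improves by a factor $d^{1/6}$.

The theorem concerns the update of Section 3, and it does not validate the two-call update of Anonymous (2026). Our sampler uses noise standard deviations up to 3% above $\eta$, while its comparator runs at $\eta$. The sampling bound assumes a warm start and inherits any slow mixing of the exact chain. The logarithmic factors and the accuracy required in Equation (3) are too demanding to predict practical savings, and we report no experiments. We do not know whether the exponent $1/3$ is optimal.

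## A DERIVATIONS AND PROOFS

The symbol $\lesssim$ hides absolute constants, and $\operatorname{avg}$ averages over $s\in[1,1.05]$. By the choice of $C_0$, each polynomial factor in $n,d,k,L,1/\varepsilon$ that occurs below is at most $e^{L/10}$.

We first replace $D_s$ by $m_s$ wherever they differ by more than $e^{-5L}$. By Equation (3), the altered set has $\mu_s$-probability at most $e^{-15L}$. All idealized kernels use this modified denoiser. Appendix A.3 shows that the sampler rarely notices the change.

### A.1 THE AUGMENTATION AND THE LOCAL CONDITIONAL

**Effective dimension.** By Equation (1), there is $Z\sim\gamma$, independent of $x$, with

$$x=(\text{an affine function of }u_s)-\sqrt s\,F_s^{-1/2}Z.\tag{7}$$

Hence $|x-m_s|^2\le54(|Z|^2+|\mathbb E[Z\mid u_s]|^2)$. Cauchy–Schwarz and Jensen bound the left side of Equation (2) by $\mathbb Ee^{108|Z|^2/k}$, which is below $2$ for $k=500d$.

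For the covering claim, $u_s$ is equivalent to $Ux+Z$, where $U=F_s^{1/2}/\sqrt s$ has spectrum in $[1/6,1]$. Let $\hat x$ be the least-squares fit among the centers $x_j$. Let $Z^*$ be the largest absolute component of $Z$ along the directions of the vectors $U(x_j-x)$. Comparison with the center nearest $x$ gives $|U(\hat x-x)|\le\sqrt{k_0}+2Z^*$, and $\mathbb Ee^{(Z^*)^2/4}\le2e^{k_0}$. The claim follows from Jensen and the bound $|x-m_s|\le|x-\hat x|+\mathbb E[|x-\hat x|\mid u_s]$.

Put $S_t=\mathbb E[|x-m_t(u_t)|^2\mid u_t]$. Equation (2) and Jensen give

$$\mathbb Ee^{S_t/k}\le2,\qquad \mathbb Ee^{|m_s(u_s)-m_t(u_t)|^2/k}\le2.\tag{8}$$

**The local conditional.** Given $(x,a)$, the state $u$ is a point on a Brownian bridge. Thus $\xi=z+Z$, where $z=(\ell/s)(x-D_t(a))$ and $Z\sim\gamma$ is independent of $(x,a)$. The law of $\xi$ given $a$ is therefore

$$\nu_a=e^\psi\gamma,\qquad\psi(\xi)=\log\mathbb E\big[e^{\xi\cdot z-|z|^2/2}\mid a\big].$$

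The function $\psi$ is smooth and convex, with $\nabla\psi=\mathbb E[z\mid\xi,a]=(\ell/s)(m_s(u)-D_t(a))$. In particular,

$$|G-\nabla\psi|\le e^{-5L},\qquad\big|G-(\ell/s)(m_s(u)-m_t(a))\big|\le e^{-5L}.\tag{9}$$

We use the Gaussian divergence inequality (Nualart, 2006, Proposition 1.3.1). For a vector field $V\in H^1(\gamma)$, the variable $V\cdot Z-\operatorname{div}V$ has mean zero and second moment at most $\|V\|^2+\|\nabla V\|^2$. Define

$$\nabla^*V=V\cdot(\xi-\nabla\psi)-\operatorname{div}_\xi V=\mathbb E[V\cdot Z-\operatorname{div}_\xi V\mid\xi,a].$$

Applying the inequality given $(x,a)$ yields

$$\mathbb E[\nabla^*V\mid a]=0,\qquad\|\nabla^*V\|^2\le\|V\|^2+\|\nabla_\xi V\|^2.\tag{10}$$

### A.2 AN EXACTLY REVERSIBLE UPDATE

**Definitions.** The *reference process* starts from $\nu_a\otimes\gamma$ and follows the rotation. For each field $V\in\{G,\nabla\psi-G\}$, it reflects $\zeta$ across $V^\perp$ at rate $(\zeta\cdot V)_-$. It does not explode, because $|\xi|^2+|\zeta|^2$ is conserved and the rates are locally bounded. Let $Q^*$ be its kernel $\xi_0\mapsto\xi_\pi$.

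Put $r=\zeta\cdot\nabla\psi-\kappa$. Run the particles of Section 3.3 without the cap on $H$, and set

$$X=|I|\sum v\,(\text{mean of }r\text{ on the particle's interval}).$$

Each final interval receives expected weight $2^{-J}$. Hence, for a fixed arc,

$$\mathbb EX=\int_Ir,\qquad\mathbb EX_-\le\int_Ir_-.\tag{11}$$

Define $Q$ by two changes to the prior update. If $B=B_*$, run the reference process. If $B<B_*$, let each arc pass its test with probability $\exp(-\mathbb EX_-)$.

**Reversibility.** Fix $B<B_*$. Relative to $\gamma\otimes\gamma$ and Lebesgue measure on the bounce times, accepted trajectories have density

$$e^{\psi(\xi_0)}\,e^{-\int\kappa_-}\prod_{\text{bounces}}\kappa_-\prod_{\text{arcs}}e^{-\mathbb EX_-}\,\mathbf 1\{|G|\le B\text{ at all arc ends}\}.\tag{12}$$

Reverse time and negate the velocity. This preserves the base measure, the indicator, and the incoming rate at each bounce. It negates $\kappa$ along arcs and negates $X$ in law. By Equation (11), the ratio of forward to reversed density is

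$$\exp\Big(\psi(\xi_0)-\psi(\xi_\pi)+\int(\kappa+r)\Big)=1.$$

Thus $Q$ is reversible. The same calculation, using $G+(\nabla\psi-G)=\nabla\psi$, shows that the reference process is stationary and invariant under this reversal.

The calculation also applies on $[0,\theta]$ when the last arc ends at $\theta$. The reversed procedure has total mass at most one from each starting point. Consequently,

$$\text{the law of }(\xi_\theta,\zeta_\theta),\text{ restricted to passing all checks, is at most }\nu_a\otimes\gamma.\tag{13}$$

**Following the reference process.** For a reference trajectory and $B<B_*$, set $\alpha_B=0$ if it bounces against $\nabla\psi-G$, or if $|G|>B$ at a grid point or bounce. Otherwise set

$$\alpha_B=\prod_{\text{bounces}}\min(1,BL/|\zeta\cdot G|).$$

Put $\alpha_{B_*}=1$, and let $\alpha$ be the average of $\alpha_B$ over the law of $B$. This weight is invariant under reversal, and $\alpha\ge1/B_*\ge h$.

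The total reference bounce rate is at least $\kappa_-+r_-$. By Equation (11), the reference density times $\alpha_B$ is therefore at most the density (12). Let $\Gamma$ and $\Gamma^*$ be the stationary laws of (anchor, input, output) under $Q$ and $Q^*$. Let $\Gamma_0$ be the corresponding measure for reference trajectories weighted by $\alpha$. We have shown that

$$\Gamma=\Gamma_0+\Gamma_1,\qquad\Gamma_1\ge0.\tag{14}$$

All these measures are symmetric in input and output. The measures $\Gamma_1$ and $\Gamma^*-\Gamma_0$ have the same (anchor, input) marginal.

Stationarity and a union bound give, conditionally on $a$,

$$\mathbb E[1-\alpha_B]\lesssim e^{-5L}+BL\,\mathbb P(|G|>B)+\mathbb E[|G|;|G|>B]+\mathbb E(|\zeta\cdot G|-BL)_+\lesssim e^{-5L}+\frac{Lq}B.$$

Let $B^\circ$ be the least threshold with $\alpha_B\ge1/2$. Then $1/\alpha\le4B^\circ$. If $B^\circ>1$, then also $1-\alpha_{B^\circ/2}>1/2$. Both when $B^\circ=1$ and when $B^\circ>1$, it follows that

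$$\frac{1-\alpha}\alpha\le16\sum_{B<B_*}B(1-\alpha_B).$$

There are at most $L$ thresholds, so

$$\mathbb E\Big[\frac{1-\alpha}\alpha\,\Big|\,a\Big]\lesssim L^2q(a)+e^{-4L}.\tag{15}$$

### A.3 SIMULATING THE UPDATE

The next lemma controls an increment of $\psi$ by the gradient at an endpoint, whatever happens between the endpoints.

**Lemma 1.** *Let $\psi$ be convex and differentiable with $\int e^\psi d\gamma=1$. Let $\xi,\xi'$ be jointly Gaussian with marginals $\gamma$ and cross-covariance $(\cos\theta)I$, where $0<\theta\le\pi/2$. For every $\tau>0$,*

$$\mathbb E\big[e^{\psi(\xi')};\ \psi(\xi)-\psi(\xi')>\tau\theta|\nabla\psi(\xi)|\big]\le2e^{-\tau^2/8}.\tag{16}$$

*Moreover,*

$$\mathbb E\big[e^{\psi(\xi)};\ L\theta|\nabla\psi(\xi)|\le1,\ \psi(\xi)-\psi(\xi')>1\big]\lesssim e^{-L^2/8}.\tag{17}$$

*Proof.* Write $\xi=Y+\sigma Z$ and $\xi'=Y+\sigma Z'$, with $Y,Z,Z'$ independent, $Z,Z'\sim\gamma$, and $\sigma=\sqrt{1-\cos\theta}\le\theta$. Condition on $Y$. Put $\Psi(z)=\psi(Y+\sigma z)$ and $E=\{\Psi\le\Psi(Z')\}$.

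On the event in Equation (16), convexity gives $\operatorname{dist}(Z,E)\ge\tau$. Gaussian concentration states that $\gamma(E)\,\gamma(\operatorname{dist}(\cdot,E)\ge\tau)\le e^{-\tau^2/4}$ (Maurey, 1991). Given $Z'$, the event therefore has probability at most

$$\min\big(1,e^{-\tau^2/4}/\gamma(E)\big)\le e^{-\tau^2/8}\gamma(E)^{-1/2}.$$

This bound decreases with $\Psi(Z')$, so it is negatively correlated with $e^{\Psi(Z')}$. Also, $\gamma(E)$ stochastically dominates a uniform variable, so $\mathbb E\gamma(E)^{-1/2}\le2$. Averaging over $Y$ proves Equation (16).

For Equation (17), split according to $j<\psi(\xi)-\psi(\xi')\le j+1$ and apply Equation (16) with $\tau=jL$. The total is at most $\sum_{j\ge1}2e^{j+1-j^2L^2/8}$. □

*Proof of Proposition 1.* **Counting arcs.** Fix $B<B_*$. A *candidate arc* begins at a grid point or bounce reached by the idealized update with all checks passed. It follows the rotation to the next grid point or to any earlier Poisson point. Every tested arc is a candidate.

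By Equation (13), the starting states have intensity at most $(4+\pi)BL$ times the stationary law restricted to $\{|G|\le B\}$. Given a starting time, the end times have a state-independent intensity of mass at most $2$. For any nonnegative function $\varphi$ of an arc, it follows that

$$\mathbb E\sum_{\text{candidates}}\varphi\le16BL\sup_{|I|\le\pi/(4BL)}\mathbb E\big[\varphi;\ |G(\xi_0)|\le B\big].\tag{18}$$

On the right, the arc has fixed length and a stationary start.

Call an arc *regular* if the following hold for all $\theta,\theta'$ among its $2^J+1$ dyadic points:

- (a) $\psi(\xi_0)\le\psi(\xi_\theta)+1$;
- (b) $|\psi(\xi_\theta)-\psi(\xi_{\theta'})|\le L|\theta-\theta'|\max(|\nabla\psi(\xi_\theta)|,|\nabla\psi(\xi_{\theta'})|)$;
- (c) $|\xi|^2+|\zeta|^2+\mathbb E[|z|^2\mid a]\le e^{L/4}$.

If $|G(\xi_0)|\le B$, then $L|I||\nabla\psi(\xi_0)|\le1$, so Equation (17) controls failure of (a). On (a), the starting density $e^{\psi(\xi_0)}$ is at most $e\cdot e^{\psi(\xi_\theta)}$. Since rotation preserves $\gamma\otimes\gamma$,

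$$\text{the law of }(\xi_\theta,\zeta_\theta),\text{ restricted to (a), is at most }e\,\nu_a\otimes\gamma.\tag{19}$$

Equation (16) now controls failure of (b) for each ordered pair. Equation (8) and Gaussian tails control failure of (c). A union bound and Equation (18) show that the expected number of irregular candidates is at most $e^{-5L}$.

**Accuracy on a regular arc.** By (b), $|I|$ times the mean of $r$ on either half of a particle's interval has absolute value at most $H/B+1$. Consider the sum defining $X$ after each generation. It is a martingale whose initial absolute value is at most $2$, because both ends of a tested arc have $|G|\le B$.

Given the past, the copies make independent symmetric increments of size at most $v(H/B+1)$, where $v$ is the weight after splitting. Since $vH^2\le B^2$ and the weights sum to one, the squared sizes sum to at most $4$ in each generation. The Azuma–Hoeffding bound gives

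$$\mathbb P(|X|>2+\tau)\le2e^{-\tau^2/(8J)},\qquad\text{so}\qquad\mathbb E(|X|-L^2)_+\le e^{-5L}.$$

Next we compare $X$ with $\widehat X$. The formula for $\psi$ gives

$$-|\xi|^2/2-\mathbb E[|z|^2\mid a]\le\psi(\xi)\le|\xi|^2/2.$$

Convexity and (c) then give $|\nabla\psi|\le4e^{L/4}$ on the whole arc, so the cap on $H$ is never met. Along the arc, $\ddot\psi=\zeta^\top\nabla^2\psi\,\zeta-\xi\cdot\nabla\psi\ge-|\xi||\nabla\psi|$. Hence $\dot\psi$ has total variation at most $e^{L/2}$.

Both $r$ and $\zeta\cdot G-\kappa$ are within $e^{-5L}|\zeta|$ of $\dot\psi-\operatorname{clip}(\dot\psi,-BL,BL)$, which is a 1-Lipschitz function of $\dot\psi$. Therefore

$$\mathbb E|X-\widehat X|\le2e^{-5L+L/8}+2^{-J}e^{L/2}\le e^{-4.5L}.$$

The implemented test passes with probability $\exp(-\mathbb E\min(\widehat X_-,L^2))$. This is within $2e^{-4.5L}$ of the idealized probability. Summing over arcs gives an error of $O(e^{-4.4L})$.

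**The top threshold and the short descent.** At $B=B_*$, the implementation omits reference bounces at mean rate at most $\mathbb E(|\zeta\cdot G|-B_*L)_++e^{-5L}$. By Equations (8) and (9), $\zeta\cdot G$ is subexponential with scale $O(h\sqrt k)$. Since $B_*L\ge L^5h\sqrt k/2$, the mean rate is $O(e^{-5L})$.

Each piece of the short descent has width at most $1/(kL^4)$. The corresponding scale is $O(L^{-2})$, so the cap $1$ again omits bounces at mean rate $O(e^{-5L})$. Couple the quarter turns with stationary reference turns that use the same velocities, Poisson points, and coins. Except with probability $(1-e^{-\pi/2})^{L^2}$, some turn contains no Poisson point. If there are no omitted bounces, both positions equal that turn's initial velocity at its end, and they agree afterward. Summing over turns and pieces proves the claimed accuracy.

**The original denoiser.** Anchors, initial states, and points on reference trajectories have stationary laws. In a short descent, queries before the empty turn, other than at the anchor, do not affect the output. Every other query is at a dyadic point of a candidate arc. By Equations (18) and (19), the additional probability that a relevant query meets the altered set is $O(e^{L/10}2^Je^{-15L})$. All errors together are below $e^{-4L}$.

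**Cost.** A final particle has $1/v\le1+2\max H^2/B^2$, where the maximum is over its ancestors. The expected number of final particles is the average of $1/v$ over the $2^J$ final intervals. Bound the maximum by a sum and apply Equation (19). On regular arcs with a stationary start, the expected number of particles beyond the first is then $O(J\,\mathbb Eq/B^2)$.

There are $O(BL)$ arcs and $L^2$ trials per arc on average, and a trial makes $O(J)$ calls per final particle. Threshold $B$ thus has a *base cost* $O(BL^4)$, valid from any state. By Equation (18), it has a stationary *splitting cost* $O(L^5\mathbb Eq/B)$. It is chosen with probability at most $1/B$, so the totals are $O(L^5)$ and $O(L^5\mathbb Eq)$.

Count an irregular arc as a coupling failure. After a failure, the particle cap bounds the remaining expected cost by $e^{2L}$, so failures contribute $O(1)$. The short descent makes $O(L^2)$ expected calls per piece. □

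### A.4 AVERAGING OVER THE NOISE LEVEL

Let $f^\circ$ and $R$ be as in Proposition 2. We first write $f^\circ$ as a divergence. Put $T=\mathbb E[\,\cdot\mid u_1]$, so that $P=T^*T$. For bounded smooth $\varphi$ with bounded gradient, Cauchy–Schwarz for the form $I-P$ gives

$$\big(\mathbb E[f^\circ(x)\varphi(u_1)]\big)^2\le R\,\langle\varphi,(TT^*-(TT^*)^2)\varphi\rangle\le R\,\mathbb E\operatorname{Var}(\varphi(u_1)\mid x)\le R\,\|\nabla\varphi\|^2.$$

The last step is the Gaussian Poincaré inequality. By Riesz representation, there is a field $b_1$ with $\|b_1\|^2\le R$ and $\mathbb E[f^\circ\varphi]=\mathbb E[b_1\cdot\nabla\varphi]$. Define

$$f_s^\circ=\mathbb E[f^\circ\mid u_s],\qquad\beta_s=\mathbb E[b_1(u_1)\mid u_s],\qquad b=F_sF_1^{-1}\beta_s(u),\qquad\bar b=F_sF_1^{-1}\beta_t(a).$$

These functions are smooth for $s>1$. Taking $\varphi(u_1)=\mathbb E[\tilde\varphi(u_s)\mid u_1]$ for $\tilde\varphi\in C_c^\infty$ and using Equation (1) shows that

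$$f_s^\circ=-\operatorname{div}(\mu_sb)/\mu_s.\tag{20}$$

Also, $\|b\|^2$, $\|\bar b\|^2$, and $\|f_s^\circ\|^2$ are at most $R$. The last bound uses $(I-P)^2\preceq I-P$.

**Lemma 2.** *Put*

$$\mathcal A_s=\|b-\bar b\|^2+\|\nabla_\xi b\|^2+\|\bar b\cdot G\|^2,\qquad \mathcal C_s=\mathbb E\big[|\bar b|^2q;\ S_t\le10kL\big].$$

*Then $\operatorname{avg}\mathbb Eq\lesssim h^4k$, $\ \operatorname{avg}\mathcal A_s\lesssim h^2R$, and $\operatorname{avg}\mathcal C_s\lesssim h^4kLR$.*

*Proof.* Both $m_s(u_s)$ and $\beta_s(u_s)$ are martingales as $s$ decreases. Orthogonality of increments gives

$$\mathbb E|m_s-m_t|^2=\mathbb ES_t-\mathbb ES_s,\qquad\|\beta_s-\beta_t\|^2=\|\beta_s\|^2-\|\beta_t\|^2.$$

Their integrals over $s$ telescope to at most $h^2k$ and $h^2R$. With Equation (9), this handles $\mathbb Eq$ and $\|b-\bar b\|^2$.

The process $u_s$ has quadratic variation $I\,ds$, so $\beta_s(u_s)$ has total quadratic variation $\int|\nabla\beta_s|^2ds$. Hence

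$$\int_1^{1.06}\|\nabla\beta_s\|^2ds\le R.\tag{21}$$

This handles $\nabla_\xi b=\ell\nabla_ub$.

By Equation (9) and Jensen,

$$\|\bar b\cdot G\|^2\lesssim h^2\,\mathbb E\operatorname{Var}(\bar b\cdot x\mid a)+e^{-10L}R.$$

Use Equation (7) at level $t$, and put $V=\sqrt t\,F_t^{-1/2}\bar b(a)$. Up to a function of $a$, the variable $\bar b\cdot x$ equals $-(V\cdot Z-\operatorname{div}_ZV)$. The Gaussian divergence inequality bounds its expected conditional variance by $O(R+\|\nabla\beta_t\|^2)$. Equation (21) completes the estimate for $\mathcal A_s$.

For $\mathcal C_s$ we use a classical martingale embedding argument (see Garsia, 1973). Fix $s_0\in[1,1+h^2)$ and put $s_i=s_0+ih^2$. For the indices with $s_i\le1.05$, define

$$c_i=\mathbb E\big[|m_{s_i}-m_{s_{i+1}}|^2\mid u_{s_{i+1}}\big]\,\mathbf 1\{S_{s_{i+1}}\le10kL\}.$$

Given the path at levels $s_{j+1}$ and above, $\sum_{i\le j}c_i$ has expectation at most $10kL$. To see this, descend to the first index whose indicator is one. From there on, the expected sum of squared increments of $m$ is at most the current value of $S$.

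Let $Y_j=\max_{i\ge j}|\beta_{s_{i+1}}|^2$, with $Y_j=0$ beyond the last index. The difference $Y_j-Y_{j+1}$ is nonnegative and determined by the path at levels $s_{j+1}$ and above. Therefore

$$\mathbb E\sum_i|\beta_{s_{i+1}}|^2c_i\le\mathbb E\sum_j(Y_j-Y_{j+1})\sum_{i\le j}c_i\le10kL\,\mathbb EY_0\le40kLR,$$

where the last step is Doob's inequality. Integrating over $s_0$ contributes a factor $h^2$. Equation (9) contributes another and proves the bound. □

### A.5 COMPARING THE DIRICHLET FORMS

*Proof of Proposition 2.* Set

$$R_s=R+\mathcal A_s/h^2+L^3\mathcal C_s/h.$$

Since $h^3k=L^{-6}$, Lemma 2 gives $\operatorname{avg}R_s\lesssim R$. It suffices to prove Equation (5) up to a constant factor, which can then be absorbed into $R_s$. Write $\mathcal E=\mathcal E_s(g)$. Inner products below use the law of $(u,a)$.

**Step 1: Dissipation.** Let $\mathsf F$ be the reflection of the anchor. It is a self-adjoint involution that fixes functions of $u$. The reflected run is the compression to such functions of $h\sum_{j\ge0}(1-h)^jQ(\mathsf FQ)^j$. In particular, $K_s$ is reversible.

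Let $\phi_+$ and $\phi_-$ be the expected final value of $g$ in a reflected run, given the state just before and just after a prior update. Then

$$\phi_+=Q\phi_-,\qquad\phi_--g=(1-h)\mathsf F(\phi_+-g).$$

The Dirichlet forms of the two moves are $\mathcal E^{(0)}=\|g-\mathbb E[g\mid a]\|^2$ and $\mathcal E^{(1)}=\langle g,g-\phi_+\rangle$. Each is at most $2\mathcal E$. Expanding $\|\phi_-\|^2-\|\phi_+\|^2$ around $g$ gives

$$\langle\phi_-,(I-Q^2)\phi_-\rangle+h(2-h)\|\phi_+-g\|^2=2h\,\mathcal E^{(1)}.$$

Put $\Phi=\phi_++\phi_-=(I+Q)\phi_-$. Since $(I+Q)^2(I-Q)\preceq2(I-Q^2)$, we obtain

$$\|\phi_+-g\|^2+\|\Phi-2g\|^2\lesssim\mathcal E,\qquad\langle\phi_-,(I-Q^2)\phi_-\rangle+\langle\Phi,(I-Q)\Phi\rangle\lesssim h\mathcal E.\tag{22}$$

**Step 2: Integration by parts.** By Equation (1), the gradient in $u$ of the log density of $a\mid u$ is $(a-\mathbb E[a\mid u])/h^2$. Equation (20) therefore gives

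$$\ell f_s^\circ=\nabla^*b+\chi,\qquad\chi=\ell h^{-2}\,b\cdot(a-\mathbb E[a\mid u]).$$

Here $\|\chi\|^2\le R$ and $\mathsf F\chi=-\chi$. The latter identity implies $\langle\chi,\Phi\rangle=h\langle\chi,\phi_+-g\rangle$. By Equation (22),

$$2\ell\langle f_s^\circ,g\rangle=\langle\nabla^*b,\Phi\rangle+O\big(h\sqrt{R\mathcal E}\big).\tag{23}$$

**Step 3: The reference half turn.** Put $w=\bar b\cdot\xi/2$, and let $w_\theta$ be its value along the reference process. Rotation leaves $\bar b\cdot(\zeta_\theta\sin\theta-\xi_\theta\cos\theta)$ constant. Hence

$$w_0+w_\pi=\tfrac12\sum_{\text{bounces}}\sin\theta\ \bar b\cdot(\zeta_{\theta+}-\zeta_{\theta-}).$$

For $V\in\{G,\nabla\psi-G\}$, write $\hat V=V/|V|$. A bounce against $V$ changes $\zeta$ by $2(\zeta\cdot\hat V)_-\hat V$ and occurs at rate $|V|(\zeta\cdot\hat V)_-$. The compensator of the sum is thus

$$\sum_V\int_0^\pi\sin\theta\,(\zeta\cdot\hat V)_-^2\ \bar b\cdot V\,d\theta.$$

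By stationarity, its second moment is $O(\sum_V\|\bar b\cdot V\|^2)=O(h^2R_s)$. The martingale part has second moment at most a constant times

$$\sum_V\mathbb E\big[|V|(\bar b\cdot\hat V)^2\big]\le\sum_V\|\bar b\|\,\|\bar b\cdot V\|\lesssim hR_s.$$

It has mean zero given the starting state. Therefore

$$\|(I+Q^*)w\|^2\lesssim h^2R_s,\qquad\mathbb E(w_0+w_\pi)^2\lesssim hR_s.\tag{24}$$

Now write $\nabla^*b=(I-Q^*)w+\rho$, where

$$\rho=\nabla^*(b-\bar b)-\bar b\cdot\nabla\psi+(I+Q^*)w.$$

Equations (10) and (24) give $\|\rho\|^2\lesssim h^2R_s$. Both $\nabla^*b$ and $(I-Q^*)w$ have mean zero given $a$, so $\rho$ does too. Thus

$$|\langle\rho,\Phi\rangle|\le\|\rho\|\Big(\|\Phi-2g\|+2\sqrt{\mathcal E^{(0)}}\Big)\lesssim h\sqrt{R_s\mathcal E}.\tag{25}$$

**Step 4: The weight of rejections.** It remains to bound $\langle(I-Q^*)w,\Phi\rangle$. Write $2w=Y+\bar b\cdot\nabla\psi$, where $Y=\mathbb E[\bar b\cdot Z\mid\xi,a]$ and $Z$ is the bridge noise. Jensen gives

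$$\|w\|^2\lesssim R_s,\qquad\mathbb E(Y^2-10L|\bar b|^2)_+\lesssim e^{-2L}R.$$

By Equation (8), anchors with $S_t>10kL$ have probability at most $2e^{-10L}$. Since $Q^*$ fixes the anchor and $|\Phi|\le2\|g\|_\infty$, they contribute $O(e^{-5L}\sqrt{R_s}\,\|g\|_\infty)$. From now on set $w=0$ on these anchors. Equation (24) remains valid.

Use Equation (15) for the part of $Y^2$ up to $10L|\bar b|^2$, and use $\alpha\ge h$ for the remaining terms. This gives

$$W:=\mathbb E\Big[w_0^2\,\frac{1-\alpha}\alpha\Big]\lesssim L^3\mathcal C_s+Le^{-4L}R+\frac{e^{-2L}R+\|\bar b\cdot\nabla\psi\|^2}h\lesssim hR_s.\tag{26}$$

**Step 5: Replacing $Q^*$ by $Q$.** Primes denote values at the output. Since $I-Q^2\preceq2(I+Q)$, Equations (14), (24), and (26) give

$$\langle w,(I-Q^2)w\rangle\le\int(w+w')^2d\Gamma\le\mathbb E(w_0+w_\pi)^2+4W\lesssim hR_s.$$

Cauchy–Schwarz for $I-Q^2$ and Equation (22) then give

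$$|\langle(I-Q)w,\Phi\rangle|=|\langle w,(I-Q^2)\phi_-\rangle|\lesssim h\sqrt{R_s\mathcal E}.\tag{27}$$

For the difference between the kernels, symmetry gives

$$2\langle(Q-Q^*)w,\Phi\rangle=\int(w-w')(\Phi-\Phi')\,d(\Gamma^*-\Gamma_0-\Gamma_1).$$

The integral against $\Gamma^*-\Gamma_0$ is a reference expectation with weight $1-\alpha$. Its absolute value is at most

$$\Big(\mathbb E\Big[(w_0-w_\pi)^2\frac{(1-\alpha)^2}\alpha\Big]\int(\Phi-\Phi')^2d\Gamma_0\Big)^{1/2}.$$

The first factor inside the root is at most $4W$ by time reversal. For the integral against $\Gamma_1$, use Cauchy–Schwarz and $\int(w-w')^2d\Gamma_1\le4W$. Finally,

$$\int(\Phi-\Phi')^2d(\Gamma_0+\Gamma_1)=2\langle\Phi,(I-Q)\Phi\rangle\lesssim h\mathcal E.$$

Hence $|\langle(Q-Q^*)w,\Phi\rangle|\lesssim h\sqrt{R_s\mathcal E}$.

Combine this with Equations (23), (25), and (27), restore the discarded anchors, and divide by $2\ell\ge h$. Since $e^{-5L}/h\le e^{-L}$, Equation (5) follows. □

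### A.6 ONE ROUND AND THE TOTAL BUDGET

*Proof of Theorem 1.* Put $T_s=\mathbb E[\,\cdot\mid u_s]$ and

$$\mathcal K=\operatorname{avg}\ T_s^*(I+N(I-K_s))^{-1}T_s.$$

This is the idealized round. It is Markov, self-adjoint, and positive semidefinite.

Given a bounded $f$, let $g_0=P_{[n]}f$. In the notation of Proposition 2,

$$f=g_0+nf^\circ,\qquad\langle f,P_{[n]}f\rangle=\|g_0\|^2+nR.$$

Let $g_s=(I+N(I-K_s))^{-1}T_sf$. Then $\|g_s\|_\infty\le\|f\|_\infty$ and $\langle T_sf,g_s\rangle=\|g_s\|^2+N\mathcal E_s(g_s)$. Equation (5) gives

$$\begin{aligned}\langle T_sf,g_s\rangle&=2\langle T_sf,g_s\rangle-\|g_s\|^2-N\mathcal E_s(g_s)\\&\le\|g_0\|^2+n^2R_s/N+2ne^{-L}\sqrt{R_s}\,\|f\|_\infty.\end{aligned}$$

Average over $s$. Since $N=C_1n$, the first two terms contribute at most $\|g_0\|^2+nR$. Since $R\le\|f\|_\infty^2$, the last contributes at most $\varepsilon\|f\|_\infty^2$. This proves Equation (6).

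An idealized round started from $\mu$ is stationary at every update and contains $O(N/h)$ updates on average. Starting from a law at most $M\mu$ multiplies nonnegative expectations by at most $M$. Proposition 1 therefore bounds the coupling failure probability by $O(MNh^{-1}e^{-4L})\le e^{-3L}$.

From any input, the base costs and short descents total $O(NL^5/h)=O(nk^{1/3}L^7)$. By Lemma 2, the splitting costs total $O(MNh^{-1}L^5h^4k)=O(Mn)$. After a coupling failure, the particle cap and the memoryless stopping rules bound the remaining expected cost by $e^{2L}$. Failures thus contribute $O(1)$. □

*Proof of Corollary 1.* Apply Theorem 1 with $n=\lceil3/\lambda\rceil$ and accuracy $\varepsilon^2/(4M^2)$. Let $1+f_j$ be the density relative to $\mu$ after $j$ idealized rounds. It remains at most $M$, and $f_j$ has mean zero. Since $\mathcal K^2\preceq\mathcal K$,

$$\|f_{j+1}\|^2\le\langle f_j,\mathcal Kf_j\rangle\le\tfrac14\|f_j\|^2+\tfrac14\varepsilon^2.$$

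After $O(\log(2M/\varepsilon))$ rounds, the total variation error is at most $\varepsilon/2$.

For the readouts we use the exact-score case of Chen et al. (2026c, Theorem 1.1). For any law with second moment at most $d$ and any $\delta',\varepsilon'\in(0,1)$, it samples the convolution with $\mathcal N(0,\delta'I)$ to total variation $\varepsilon'$ using $\sqrt d\,\operatorname{polylog}(2d/(\delta'\varepsilon'))$ score queries.

The law of $x$ given $u_s=u$ has, at noise variance $\tau$, the denoiser

$$v\mapsto m_{s\tau/(s+\tau)}\Big(\frac{\tau u+sv}{s+\tau}\Big).$$

Each of its score queries therefore costs one call. Center this law at $m_s(u)$ and divide by $\sqrt{10kL}$. By Equation (8), its second moment is at most one except with probability $2Me^{-10L}$. Taking $\delta'=\delta/(10kL)$ and $\varepsilon'=e^{-3L}$ simulates the readout plus independent $\mathcal N(0,\delta I)$ noise in $\widetilde O(\sqrt d)$ calls.

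The next round absorbs this noise exactly by using covariance $sF_s-\delta F_s^2\succeq0$ in place of $sF_s$ when it draws $u_s$. Only the noise of the last readout remains. The total coupling failure probability is $O(Le^{-3L})\le\varepsilon/2$, and failures add negligible expected cost as before. Summing the costs of the rounds proves the claim. □
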